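# On the Price of Refutation in Nonconstructive Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many bits of help a machine needs to identify the members of a class that have index at most n, if it must also be reliable or refute all non-members. Indices refer to a Kolmogorov numbering. For identification of all recursive functions in the limit, very slowly growing help is known to suffice. We show that reliability raises the amount to log n ± O(1) and refutability raises it to Θ(n). The amounts for finite and behaviourally correct identification are found as well.

For classes whose topological structure is effectively presented, refutation needs no extra help, log n ± O(1) bits, or Θ(n) bits, according as the class is closed, a non-closed finite Boolean combination of closed sets, or neither. Without the effectivity assumption, every nondecreasing recursive rate a(n) between log n and n with a(2n) = O(a(n)) occurs, already for enumerable classes.

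**Keywords and phrases** inductive inference, amount of nonconstructivity, reliability, refutability, Kolmogorov complexity, difference hierarchy

## 1 Introduction

A machine that identifies a class in the sense of Gold [5] may mislead its user on inputs from outside the class. Reliable machines, due to Blum and Blum [1] and Minicozzi [11], never converge to a wrong answer. Refuting machines, introduced by Mukouchi and Arikawa [12], signal the inputs they cannot handle. Jain, Kinber, Wiehagen and Zeugmann [6] compare several forms of refutation for recursive functions.

In nonconstructive identification the machine receives a help word, which must serve all targets of index at most n at once. Freivalds and Zeugmann [4] bound the length of this word for several learning types. In particular, all recursive functions can be identified in the limit with help whose length grows at an arbitrarily slow recursive rate. Jain, Stephan and Zeugmann [7] carry out a similar study for languages.

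Kucevalovs [9] combined the two subjects. He constructed a class of non-recursive functions that cannot be identified without help, but can be identified refutably with an infinite help word. This suggests a quantitative question: *how much of the help is spent on identifying, and how much on being able to refute?*

We answer it for Kolmogorov numberings. For the class of all recursive functions, reliable identification in the limit costs log n bits. Refutation costs exponentially more: up to a constant factor, one cannot do better than to tell the machine which of the programs 0, …, n are total (Theorem 3). A linear amount is needed even for refutation in the limit, if the machine must reach some verdict, right or wrong, when its help is incorrect (Theorem 8). For effectively presented classes we determine exactly when the linear price has to be paid (Theorem 10). For enumerable classes we show that intermediate prices occur (Theorem 11).

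The closest earlier result is Shen's theorem on majorants [14]. A total recursive function exceeding all total recursive functions of complexity at most k needs complexity k + O(1) if it must exceed them almost everywhere, and $2^{k+O(1)}$ if it must exceed them everywhere. We borrow his way of counting total programs, and our main lemma shares the halving idea of his game. A refuting machine supplies no majorant, however. Our opponent may also revise its verdicts any finite number of times, and our functions have to stay within a prescribed class. Shen's exponential lower bound follows from Corollary 6.

We know of no earlier bounds on the amount of help needed for reliable or refutable identification.

## 2 Preliminaries

A *function* is a total map ℕ → ℕ unless it is called partial. R is the class of recursive functions. A *string* is a finite sequence of numbers, and f[t] is the initial segment of f of length t. A string σ is an initial segment of a partial function if that function is defined and agrees with σ on all arguments below the length of σ. As in [9], l denotes length and d denotes cardinality.

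*Words* are binary. We identify them with numbers in length-lexicographic order, so that l(w) = ⌊log(w+1)⌋. Logarithms are to base 2.

The *closure* cl(A) of a class A consists of the functions all of whose initial segments extend to members of A. The class is *closed* if A = cl(A). It is *enumerable* if $A=\{g_e : e\in\mathbb N\}$ with $(e,x)\mapsto g_e(x)$ recursive.

A *numbering* is a sequence ψ₀, ψ₁, … with $(i,x)\mapsto\psi_i(x)$ partial recursive. A numbering φ is a *Gödel numbering* if for every numbering ψ there is a recursive t with $\psi_i=\varphi_{t(i)}$ for all i. It is a *Kolmogorov numbering* if t can always be chosen with t(i) = O(i+1); see [13]. Kolmogorov numberings have the following property.

(∗) If for every k we can effectively list at most $2^{k+1}$ partial recursive functions, then for some constant c the functions on the k-th list have φ-indices at most $c2^k$.

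To see this, place the k-th list among the positions $2^{k+1},\dots,2^{k+2}-1$ of a single numbering.

C denotes plain Kolmogorov complexity [10], and C′ is the same complexity relative to the halting problem. We relativize the function m used in [9]:

$$m'(n)=\min\{C'(x): x\ge n\}.$$

It tends to infinity more slowly than any unbounded nondecreasing recursive function.

## 3 Nonconstructive identification

Fix a Gödel numbering φ. An *inductive inference machine* (IIM) is a total recursive map M that assigns to a word w and a string σ a number, the symbol "?", or the refutation symbol "#". If M(w,σ) = #, the same holds for all extensions of σ. We write $M_w$ for M with help w. A machine that has to wait for some computation runs it for l(σ) steps and answers "?" meanwhile.

The output of $M_w$ on f is the sequence M(w,f[0]), M(w,f[1]), …. We say that on f the machine

- *FIN-converges* if the output consists of finitely many "?" followed by one number repeated forever;
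- *EX-converges* if almost all outputs are the same number;
- *BC-converges* if almost all outputs are φ-indices of the same partial function.

Throughout, X is one of FIN, EX, BC. The machine *X-identifies* f if it X-converges on f and almost all outputs are indices of f. It *refutes* f if the output contains #.

For U ⊆ R put $U_n=U\cap\{\varphi_0,\dots,\varphi_n\}$.

▶ **Definition 1.** Given M, a word w is *X-good* for (U,n) if $M_w$ X-identifies every member of $U_n$.

This is the F-nonconstructive model of [9]. Following [4], we measure help by its length rather than by its numerical value.

## 4 Amounts of help for reliability and refutability

▶ **Definition 2.** Let w be X-good for (U,n).

1. It is *Rel-X-good* if $M_w$ X-identifies every function on which it X-converges.
2. It is *Ref-X-good* if $M_w$ refutes every function outside U.

These are the NK-R-X situations of [9], with reliability understood in the classical sense of [1, 11]. Nothing is required of the machine under other help words.

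The *NK-X amount* of U is at most a(n) if some IIM has, for all large n, an X-good word for (U,n) of length at most a(n). It is at least a(n) if, for every IIM and all large n, every such word has length at least a(n). The *NK-Rel-X* and *NK-Ref-X amounts* are defined likewise. Constants in O, Ω and Θ may depend on φ, U and the machine.

Our linear lower bounds will not depend on the hypotheses a machine makes. They use the following two notions.

A *verdict* is a total recursive map V(w,σ) ∈ {0,1} such that $\lim_t V(w,f[t])$ exists for all w and f. Let Acc(w) be the class of functions for which the limit is 1. A *drop* is a change from 1 to 0 as t increases. V is *simple* if for all w and f there is at most one drop. For example, every IIM has a simple *refutation verdict*, equal to 1 exactly when M(w,σ) ≠ #. For this verdict, a word that is Ref-X-good for (U,n) satisfies

$$U_n\subseteq \mathrm{Acc}(w)\subseteq U. \tag{1}$$

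A *ladder* of height h ≤ ∞ is a uniformly enumerable sequence of non-empty classes $A_j$, where j ∈ ℕ and j ≤ h. Its *members* are the members of these classes. The ladder *escapes* a class P if

$$A_j\subseteq \mathrm{cl}\big(\mathrm{cl}(A_{j+1})\setminus P\big)\quad\text{for all } j<h. \tag{2}$$

A ladder that escapes P also escapes every subclass of P.

## 5 Results

### 5.1 The class of all recursive functions

▶ **Theorem 3.** *In every Kolmogorov numbering, the amounts of R are as follows.*

| X | NK-X | NK-Rel-X | NK-Ref-X |
|---|---|---|---|
| FIN | log n ± O(1) | Θ(n) | Θ(n) |
| EX | m′(n) ± O(1) | log n ± O(1) | Θ(n) |
| BC | m′(n) ± O(1) | m′(n) ± O(1) | Θ(n) |

The first column belongs to the setting of [4]; we prove it for comparison with the other two. We begin with the upper bounds.

▶ **Lemma 4.** *In every Gödel numbering and for every U ⊆ R:*

1. *the NK-EX and NK-Rel-BC amounts are at most m′(n) + O(1);*
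2. *the NK-FIN amount is at most log n + O(1);*
3. *the NK-Rel-EX amount is at most log n + O(1), and with the right help the machine almost always answers "?" on each function it does not identify;*
4. *the NK-Rel-FIN and NK-Ref-FIN amounts are at most n + 1.*

**Proof.** (1) The help is a shortest program, relative to the halting problem, for some N ≥ n. The machine computes approximations $N_t$ that converge to N and uses the amalgamation technique of [3]. On input f[t], let I be the set of those $i\le N_t$ for which t steps reveal no disagreement between $\varphi_i$ and f[t]. Output a program, depending only on I, that on input x returns the first value $\varphi_i(x)$ it finds with i ∈ I.

The set I stabilizes to $\{i\le N:\varphi_i\subseteq f\}$, so every $f\in R_N$ is EX-identified. For Rel-BC, patch the t-th program so that it agrees with f[t]. If almost all patched programs compute the same partial function, that function is f.

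(2) We use a standard counting device (see [10]). Suppose the sets $E_N$ are uniformly r.e. and $d(E_N)\le c(N+1)$ for an integer c. Take the least $N=2^k-1\ge n$ and write $d(E_N)$ with exactly k + c bits. This word has length log n + O(1). Its length determines N, and its value tells us when the enumeration of $E_N$ is complete.

Call a string ρ a *fork* if, for some a ≠ b, both ρa and ρb are initial segments of functions among $\varphi_0,\dots,\varphi_N$. The forks are r.e. uniformly in N. There are at most N of them, since each function after the first adds at most one. So the device gives the machine a number L that exceeds the length of every fork.

After reading f[L], the machine outputs the following program forever. On input x, search for an i ≤ N such that $\varphi_i$ has an initial segment that extends f[L] and is longer than x; return $\varphi_i(x)$. For $f\in R_N$ the search succeeds. A wrong value would produce a fork of length at least L.

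(3) As in [14], the help is the number z of total programs among $0,\dots,N=2^k-1$, written with k + 1 bits. Let J(x,t) be the set of those i ≤ N whose computations on 0, …, x all halt within t steps. On input f[t], find the largest x < t with d(J(x,t)) ≥ z. Output the least i ∈ J(x,t) such that $\varphi_i$ agrees with f on 0, …, x. If x or i does not exist, output "?".

As t grows, x tends to infinity. Hence J(x,t) eventually contains only total programs, and therefore contains all z of them. The output converges to an index of f if $f\in R_N$, and to "?" otherwise.

(4) The help marks, among 0, …, n, one index for each member of $U_n$. The machine searches for an L such that the marked functions have pairwise distinct initial segments of length L. It then outputs the marked index that matches f[L]. It switches to # if there is no such index, or when it finds a disagreement with f. Thus it FIN-identifies the members of $U_n$ and refutes all other functions. ∎

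The next lemma is the main tool. It says that r programs can defeat all $2^r-1$ words of length less than r. The set Z will be needed only in Theorem 11.

▶ **Lemma 5.** *Let V be a verdict, let r ≥ 1, and let $\Lambda_0,\dots,\Lambda_{q-1}$ be ladders of height h. Let Z ⊆ {0, …, q−1} be an r.e. set that omits at least r of these indices. Assume that h = ∞, or that V is simple and $h\ge 2^r$.*

*From programs for these data one can compute programs for partial functions $\psi_0,\dots,\psi_{q-1}$ with the following property. If l(w) < r and $\Lambda_i$ escapes Acc(w) for all i ∉ Z, then for some i ∉ Z the function $\psi_i$ is a member of $\Lambda_i$ and is not in Acc(w).*

**Proof.** Let H be the set of words of length less than r. For each i we maintain a level $j_i$, a function $g_i$ in the $j_i$-th class of $\Lambda_i$, and an initial segment $\sigma_i$ of $g_i$. At the start $j_i=0$, $g_i$ is the first function of that class, and $\sigma_i$ is empty. The strings only grow, and $\psi_i$ is the union of the values of $\sigma_i$.

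The idea is to read $V(w,\sigma_i)$ as the vote of w on whether $\psi_i$ will be total, and to act on the minority opinion. Stage s has two steps. Both concern only the indices that have not yet been enumerated into Z.

1. Set S = H. For each index i in increasing order, choose the least $b_i\in\{0,1\}$ such that at most half of the words w ∈ S have $V(w,\sigma_i)=b_i$. Replace S by the set of those words.
2. For each index i, do the following.
   - a. If $b_i=1$, extend $\sigma_i$ by the next value of $g_i$.
   - b. If $b_i=0$, look for a word w ∈ H, a function g among the first s functions of the $(j_i+1)$-th class of $\Lambda_i$, and a number t ≤ s, such that g[t] extends $\sigma_i$, $V(w,\sigma_i)=1$ and V(w,g[t]) = 0. If they exist, *jump*: set $\sigma_i=g[t]$ and $g_i=g$, and increase $j_i$ by one.

Every jump adds a new drop along $\sigma_i$ for some w ∈ H. If V is simple, each index therefore jumps at most $2^r-1$ times. So under either assumption $j_i<h$ at all stages, and the construction is well defined.

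In any case each index jumps only finitely often. Otherwise $\psi_i$ would be total, and some w ∈ H would have infinitely many drops along it, which is impossible for a verdict.

Each $\sigma_i$ either stabilizes or grows to a total function. In both cases the votes $V(w,\sigma_i)$, w ∈ H, stabilize. The enumeration of the finite set Z stabilizes too. Hence Step 1 eventually runs in the same way at every stage. It halves S at least r times, and $d(H)<2^r$, so S ends empty.

Now let w be as in the statement. Since w is removed from S, there is an i ∉ Z for which the final vote $V(w,\sigma_i)$ differs from the final $b_i$.

Suppose that the final $b_i$ is 0. Then $\sigma_i$, $g_i$ and $j_i$ stabilize, and $V(w,\sigma_i)=1$. Let A be the $(j_i+1)$-th class of $\Lambda_i$. By (2), $\sigma_i$ extends to some f ∈ cl(A) ∖ Acc(w). For large t we have V(w,f[t]) = 0, and f[t] is an initial segment of a member of A. Step 2b would eventually make another jump, a contradiction.

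So the final $b_i$ is 1. From some stage on, only Step 2a applies to i. Thus $\psi_i$ equals the final $g_i$, which is a member of $\Lambda_i$. The final vote of w is 0, so $\psi_i\notin\mathrm{Acc}(w)$. ∎

Let B be the class of {0,1}-valued functions with finitely many ones. Call a class *thin* if every binary string extends to a {0,1}-valued function outside the class. Every countable class is thin, and the infinite ladder B, B, B, … escapes every thin class.

▶ **Corollary 6.** *Let φ be a Kolmogorov numbering and V a verdict. There is an ε > 0 such that, for all large n, every word w for which Acc(w) is thin and contains $B\cap R_n$ has length at least εn.*

**Proof.** For each k apply Lemma 5 with $q=r=2^k$, Z = ∅, and all ladders equal to B, B, B, …. By (∗), the resulting functions have indices at most $c2^k$. Take the largest k with $c2^k\le n$. Then $l(w)\ge 2^k>n/(2c)$. ∎

**Proof of Theorem 3.** All upper bounds follow from Lemma 4, because FIN-identification implies EX-identification, which implies BC-identification. For the lower bounds fix an IIM M.

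*NK-Ref-X.* Apply Corollary 6 to the refutation verdict, using (1).

*NK-Rel-FIN.* Let V(w,σ) = 1 if the outputs of $M_w$ along σ consist of zero or more "?" followed by one or more copies of a single number, and let V(w,σ) = 0 otherwise. This is a simple verdict, and Acc(w) is the class on which $M_w$ FIN-converges. A Rel-FIN-good word satisfies $R_n\subseteq\mathrm{Acc}(w)\subseteq R$, so Corollary 6 applies.

*NK-Rel-EX.* Build $\psi_w$ from the empty string by repeating the following step. Given the current string σ, search for a proper extension τ such that M(w,τ) is not a number or differs from M(w,σ), and pass to τ.

If w is Rel-EX-good for (R,n), every search succeeds. Otherwise $M_w$ would converge to one and the same number on all extensions of σ. Hence $\psi_w$ is total and $M_w$ does not EX-converge on it, so $\psi_w$ has no index at most n. It does have an index O(w+1), which gives l(w) ≥ log n − O(1).

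*NK-FIN.* Search for a σ such that M(w,σ) is a number, and put $\psi_{2w}=\sigma0^\infty$ and $\psi_{2w+1}=\sigma10^\infty$. The search succeeds if w is FIN-good for (R,n) and $R_n\ne\emptyset$. Since $M_w$ cannot FIN-identify both functions, one of them has no index at most n. Again l(w) ≥ log n − O(1).

*NK-BC, and hence NK-EX and NK-Rel-BC.* We use the usual diagonalization (cf. [2]). Given the current string σ, initially empty, search for an extension τ such that e = M(w,τ) is a number and $\varphi_e(l(\tau))$ is defined. Pass to τ followed by $\varphi_e(l(\tau))+1$.

If all searches succeed, we obtain a recursive function on which $M_w$ errs infinitely often. If the search from σ fails, then $M_w$ does not BC-identify $\sigma0^\infty$, and σ can be found with the halting problem as an oracle. In both cases some unidentified recursive function has an index i with C′(i) ≤ l(w) + O(1). If w is BC-good for (R,n), then i > n, and so m′(n) ≤ l(w) + O(1). ∎

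Corollary 6 also gives Shen's exponential bound. An everywhere majorant g of the total functions of complexity at most k + O(1) bounds the running times of the total programs $i\le2^k$. From k and a program for g, form the finite list of the functions $\varphi_i$, $i\le 2^k$, cut off at time g with default value 0. Let the verdict drop to 0 once the input is seen to differ from all of them. The accepted class is finite and contains $R_{2^k}$, so the program for g has length $\Omega(2^k)$.

In suitable numberings even the constant factor in Lemma 4(4) is optimal.

▶ **Theorem 7.** *Let γ be an unbounded nondecreasing recursive function. There is a Gödel numbering in which, for every IIM and infinitely many n, all Ref-BC-good words for (R,n) have length at least n − γ(n).*

**Proof.** Let η be a Gödel numbering. Let V₀, V₁, … be an effective list in which every partial recursive {0,1}-valued map on pairs (w,σ) occurs infinitely often. We build φ from consecutive blocks.

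Block j starts with $\eta_j$, at position $p_j$ say. Choose $r_j\ge1$ with $\gamma(r_j)\ge p_j$. The rest of the block consists of the functions constructed in Lemma 5 for $V_j$, $q=r=r_j$, Z = ∅ and the ladders B, B, B, …. The construction defines partial recursive functions even if $V_j$ is not a verdict. So φ is a Gödel numbering.

The block ends at $n=p_j+r_j$. If $V_j$ is the refutation verdict of the given IIM, then by (1) and Lemma 5 every Ref-BC-good word for (R,n) has length at least $r_j\ge n-\gamma(n)$. ∎

By Lemma 4(3), logarithmic help suffices even for refutation in the limit, where the machine eventually answers only "?" on non-members (cf. [6]). The next theorem shows that any such machine has two defects. Under some incorrect help it must hesitate forever on some input. Under correct help, the number of its changes of output has no limit-recursive bound in n.

▶ **Theorem 8.** *Let φ be a Kolmogorov numbering and M an IIM.*

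1. *Suppose that for all w and f the outputs of $M_w$ on f are either almost all numbers or almost all non-numbers. If w is EX-good for (R,n), and $M_w$ outputs a number only finitely often on each non-recursive function, then l(w) = Ω(n).*
2. *Let β be a limit-recursive function. If w is Rel-EX-good for (R,n), and $M_w$ changes its output at most β(n) times on each member of $R_n$, then l(w) = Ω(n). Here the constant may depend on β.*

**Proof.** (1) Let V(w,σ) = 1 exactly when M(w,σ) is a number. By assumption V is a verdict. For the words in question $R_n\subseteq\mathrm{Acc}(w)\subseteq R$, so Corollary 6 applies.

(2) Write $\beta(n)=\lim_t\beta(n,t)$ with β(n,t) recursive. Code the pair (n,w) by a word ⟨n,w⟩ of length l(w) + O(log n). Let V(⟨n,w⟩,σ) = 1 if M(w,σ) is a number and $M_w$ changes its output at most β(n,l(σ)) times along σ. In all other cases let V be 0.

If the output on f changes infinitely often, V is eventually 0 along f. Otherwise both conditions stabilize. So V is a verdict. For the words in question $R_n\subseteq\mathrm{Acc}(\langle n,w\rangle)\subseteq R$, and Corollary 6 gives l(w) + O(log n) ≥ εn. ∎

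### 5.2 Which classes are expensive to refute

To a class U we attach Hausdorff's descending sequence of closed sets (cf. [8, Section 22.E]):

$$F_0=\mathrm{cl}(U),\qquad F_{j+1}=\begin{cases}\mathrm{cl}(F_j\setminus U), & j\text{ even},\\ \mathrm{cl}(F_j\cap U), & j\text{ odd}.\end{cases}$$

Two facts are immediate from this definition.

- For even j, we have $F_j=\mathrm{cl}(F_j\cap U)$ and $F_j\setminus F_{j+1}\subseteq U$.
- For odd j, we have $F_j=\mathrm{cl}(F_j\setminus U)$, and $F_j\setminus F_{j+1}$ is disjoint from U.

▶ **Definition 9.** A class U ⊆ R is *effectively presented* if some algorithm, given j and σ, decides whether σ has an extension in $F_j$. If it has one and j is even, the algorithm must also return a program for an extension of σ in $F_j\cap U$.

▶ **Theorem 10.** *Let φ be a Kolmogorov numbering, let U be effectively presented, and let X be FIN, EX or BC.*

1. *If U is closed, refutation needs no extra help: every IIM can be modified so that all its X-good words for (U,n) become Ref-X-good.*
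2. *If U is a finite Boolean combination of closed sets but is not closed, its NK-Ref-X amount is log n ± O(1).*
3. *If U is not a finite Boolean combination of closed sets, its NK-Ref-X amount is Θ(n).*

**Proof.** We first recall why U is a finite Boolean combination of closed sets if and only if some $F_h$ is empty. If $F_h=\emptyset$, then

$$U=\bigcup_{j<h,\ j\text{ even}}(F_j\setminus F_{j+1}). \tag{3}$$

Conversely, let U be a Boolean combination of closed sets $K_1,\dots,K_p$. We show by induction that every member of $F_j$ lies in at least j of these sets, so that $F_{p+1}=\emptyset$.

Let G be $F_j\cap U$ for even j and $F_j\setminus U$ for odd j. Then $F_j=\mathrm{cl}(G)$ and $F_{j+1}=\mathrm{cl}(F_j\setminus G)$. Take $f\in F_j\setminus G$. Some f′ ∈ G agrees with f so far that it avoids every $K_i$ that f avoids. Exactly one of f and f′ lies in U, so they do not lie in the same sets $K_i$. Hence f lies in more of them than f′ does, that is, in at least j + 1. The functions lying in at least j + 1 of the sets form a closed class, which completes the induction.

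(1) Output # as soon as the input has no extension in $F_0=U$. Until then follow the given machine.

(2) *Upper bound.* Let $F_h=\emptyset$. Let $E_N$ consist of the triples (i,j,σ) such that i ≤ N, j < h is even, and σ is the shortest initial segment of $\varphi_i$ with no extension in $F_{j+1}$. These sets are uniformly r.e., and $d(E_N)\le h(N+1)$. Apply the counting device of Lemma 4(2) to the disjoint union of $E_N$ and the set of forks. With log n + O(1) bits, the machine obtains both sets for some N ≥ n. Put

$$P=\bigcup_{(i,j,\sigma)\in E_N}\{f\in F_j : f\text{ extends }\sigma\}.$$

Each set in this union lies in $F_j\setminus F_{j+1}$, so P ⊆ U. By (3), and since each $F_{j+1}$ is closed, $U_N\subseteq P$. The class P is closed, and the machine can decide whether a string has an extension in P. It runs the FIN machine of Lemma 4(2), and switches to # when the input has no such extension.

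*Lower bound.* Fix M. Given w, search for a σ with M(w,σ) = # that has an extension in $F_0$. Let $\psi_w$ be the extension of σ in U returned by the presentation.

If w is Ref-X-good for (U,n), the search succeeds, because $M_w$ refutes the members of the non-empty class cl(U) ∖ U. Then $\psi_w$ is a refuted member of U, so it has no index at most n. It has an index O(w+1), and therefore l(w) ≥ log n − O(1).

(3) The upper bound is Lemma 4(4). For the lower bound, note that all $F_j$ are non-empty. Given h and j ≤ h, let $A_j$ consist of the functions that the presentation returns for $F_{2(h-j)}$. Then $A_j\subseteq U$ and $\mathrm{cl}(A_j)=F_{2(h-j)}$. For j < h we have

$$\mathrm{cl}\big(\mathrm{cl}(A_{j+1})\setminus U\big)=F_{2(h-j)-1}\supseteq A_j .$$

Thus, uniformly in h, we have a ladder of height h whose members lie in U and which escapes U.

Apply Lemma 5 to the refutation verdict, with $q=r=2^k$, Z = ∅, and q copies of the ladder of height $2^r$. By (∗) and (1), every Ref-X-good word for (U,n) has length at least $2^k$ whenever $n\ge c2^k$. Taking the largest such k gives Ω(n). ∎

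The class R is effectively presented. So is every ω-regular language that consists of recursive sequences. Indeed, ω-regular languages are effectively closed under Boolean operations and cl, their emptiness is decidable, and an ultimately periodic member of a non-empty one can be found [15]. The {0,1}-valued functions with at most one 1, with exactly one 1, and with finitely many ones illustrate the three cases in turn.

For a further example, call f *sparse* if f(1), f(2), … lie in {0,1} and only finitely many of them equal 1. Let ones(f) be the number of these ones. Let last(f) be the position of the last of them, or 0 if there is none. Consider the sparse f for which ones(f) is even and at most 2f(0). Here $F_j$ consists of the sparse f with ones(f) ≤ 2f(0) − j. So this class needs Θ(n) bits, although its closure is an enumerable class that is refutably EX-identifiable without help.

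### 5.3 Enumerable classes

We now drop the assumption of an effective presentation. For enumerable classes the gap below log n remains, but the gap between log n and n disappears.

▶ **Theorem 11.** *Let φ be a Kolmogorov numbering.*

1. *An enumerable class is either refutably EX-identifiable without help, or has NK-Ref-EX amount at least log n − O(1).*
2. *Let a be a nondecreasing recursive function with ⌊log n⌋ ≤ a(n) ≤ n for n ≥ 1 and a(2n) = O(a(n)). There is an enumerable class whose NK-Ref-X amount is Θ(a(n)) for each of X = FIN, EX, BC.*

**Proof.** (1) Let $U=\{g_e:e\in\mathbb N\}$ and fix M. Given w, search for e and t with $M(w,g_e[t])=\#$, and put $\psi_w=g_e$.

Suppose the search fails for a word that is Ref-EX-good for some (U,n). Then $M_w$ refutes exactly the non-members of U. Combining this refutation with identification by enumeration [5] gives a machine that needs no help.

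Otherwise, for every word w that is Ref-EX-good for (U,n), the function $\psi_w$ is a refuted member of U with an index O(w+1). This index exceeds n, so l(w) ≥ log n − O(1).

(2) Put $r(k)=a(2^k)$ and $D(k)=2^{r(k)}$, so that $k\le r(k)\le 2^k$. Let $C_s(x)$ be a recursive approximation that is nonincreasing in s and converges to C(x). Define

$$U=\Big\{f\text{ sparse} : \mathrm{ones}(f)\text{ is even and }\mathrm{ones}(f)\le 2D\big(C_{\mathrm{last}(f)}(f(0))\big)\Big\}.$$

The condition is decidable from the finite description of a sparse function, so U is enumerable. The idea is that the height of the ladders available above a first value x is governed by C(x), and a small program can produce only first values of small complexity.

*Lower bound.* Fix k ≥ 1. For $x<q=2^{k+1}$, let $\Lambda_x$ be the ladder of height D(k) whose j-th class consists of the sparse f with f(0) = x and ones(f) = 2j. Adding one distant 1 to such an f gives a function outside U. That function is in the closure of the next class, as adding a still more distant 1 shows. Thus $\Lambda_x$ escapes U.

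Let Z = {x < q : C(x) < k}. This set is r.e. uniformly in k and has fewer than $2^k$ elements, so it omits at least r(k) indices. If x ∉ Z, then $C_s(x)\ge k$ for all s, and hence all members of $\Lambda_x$ lie in U.

Apply Lemma 5 to the refutation verdict with r = r(k). By (∗) and (1), every Ref-X-good word for (U,n) has length at least $a(2^k)$ whenever $n\ge c2^k$. For the largest such k this is Ω(a(n)), since a is nondecreasing and a(2n) = O(a(n)).

*Upper bound.* Let k be least with $2^k>n$. There is a constant c such that $C(\varphi_i(0))\le k+c$ whenever $i<2^k$ and $\varphi_i(0)$ is defined. For each such i, let $s_i$ be the least s with $C_s(\varphi_i(0))\le k+c$. Enumerate into a set E the pairs (i,y) for these i and the following values of y:

- $y=\varphi_i(0)$;
- $y=s_i$;
- each of the first 2D(k+c) positive arguments at which the value 1 appears, when $\varphi_i(1),\varphi_i(2),\dots$ are computed in order.

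The set E is r.e. uniformly in k, and $d(E)\le 2^k(2+2D(k+c))$. The help encodes k and d(E), which takes O(k) + r(k+c) = O(a(n)) bits. From it the machine finds E, and hence an upper bound L on all the values y.

Let $f=\varphi_i\in U$ with i ≤ n. Then f(0) ≤ L, and we claim that last(f) ≤ L as well. This is clear if $\mathrm{last}(f)\le s_i$. Otherwise $C_{\mathrm{last}(f)}(f(0))\le k+c$, so ones(f) ≤ 2D(k+c) and (i, last(f)) ∈ E.

The members of U with f(0) ≤ L and last(f) ≤ L thus form a finite class that contains $U_n$. The machine can list this class, and its members are distinguished by f[L+1]. So the machine can FIN-identify them and refute every other function. ∎

Taking a(n) = ⌈√n⌉ shows that the effectivity assumption in Theorem 10 cannot be omitted, nor replaced by enumerability.

## 6 Conclusions and future work

For the recursive functions in a Kolmogorov numbering, identification in the limit needs almost no help, reliability needs logarithmic help, and refutation needs linear help. The linear price is the same for FIN, EX and BC. For effectively presented classes it is paid exactly when the class is not a finite Boolean combination of closed sets.

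We have classified classes only by the price of refutation. Every enumerable class is reliably EX-identifiable without help, so a classification by the price of reliability would need other invariants. Identification of languages from text, and the K- and S-nonconstructive models mentioned in [9], also remain to be examined.
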